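\documentclass[12pt,twoside,letterpaper]{llncs}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On Stable Majority with $O((\log\log n)^2)$ States\\ in Truly Parallel Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The parallel time of a population protocol counts $n$ sequential random interactions as one step. We show that performing the interactions truly in parallel can give a much stronger model. If the $n$ agents interact along a random perfect matching in each step, then exact majority without ties can be computed with zero error using $O((\log\log n)^2)$ states. Stabilization takes $O(\log n\log\log n)$ steps, in expectation and with high probability. For any fixed $\eta>0$, $O(\log^\eta n)$ states suffice for the optimal $O(\log n)$ steps. These protocols are monotonic and output dominant. Under the sequential scheduler, protocols with these two properties and $o(\log n)$ states are known to need $n^{1-o(1)}$ parallel time.

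More generally, let a random fraction $\eps\le 1/2$ of the agents be idle in each step while still noticing the step, and let $\Lambda=\log\log n+\log n/\log(1/\eps)$. Consider output-dominant protocols that are correct for all population sizes and, if $\eps>0$, for all choices of idle agents. We prove that $\Theta(\log\Lambda)$ bits per agent are necessary and sufficient for them to stabilize in polylogarithmic time. For perfect matchings this is $\Theta(\log\log\log n)$ bits.
\end{abstract}

\section{Introduction}

A population protocol \cite{AA} is run by $n$ anonymous agents with few states. The standard \emph{sequential} scheduler repeatedly draws one ordered pair of agents at random, and the two agents update their states. The number of interactions divided by $n$ is called the \emph{parallel time}. Czumaj and Lingas \cite{CL21} asked whether this name is justified. They showed that $n$ consecutive interactions have expected dependency depth $\Theta(\log n/\log\log n)$, and later \cite{CL23} that $m=\Omega(n\log n)$ interactions have depth $\Theta(m/n)$. Thus a long sequential execution can be rearranged into a number of parallel steps proportional to its parallel time. They also proposed \emph{$k$-parallel interactions}, in which $k$ disjoint pairs interact at once.

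We study the converse question. Do the lower bounds on parallel time still hold when the scheduler is truly parallel?

Our test case is \emph{exact majority}. Every agent starts with input $A$ or $B$, there is no tie, and the population has to reach a configuration from which every agent will always output the more frequent input. The difference between the two input counts is the \emph{margin}. For the sequential scheduler, four states suffice for slow stabilization \cite{DV,MNRS}, and Doty et al.\ \cite{DEG} achieve $O(\log n)$ states and $O(\log n)$ parallel time. After earlier lower bounds in \cite{DS,AAEGR}, Alistarh, Aspnes and Gelashvili \cite[Theorem 3.1]{AAG} proved that for constant margin, $q$ states force expected parallel time
\begin{equation}\label{eq:aag}
\Omega\!\left(\frac{n}{9^{q}q^{7}}\right).
\end{equation}
They assume that the protocol is output dominant (defined below) and \emph{monotonic}, which means that the protocol designed for $n$ agents meets the same time bound on smaller populations. In a synchronous token-shuffling model, Alistarh, Gelashvili and Rybicki \cite{AGR} solve majority with $O(\log n)$ states in $O(\log^2 n)$ rounds. Constantly many states suffice for fast \emph{convergence} with high probability (w.h.p.) \cite{AAE,KU}, which is a weaker requirement than stabilization.

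Our model is as follows. A protocol has a set $Q$ of $q$ states, which includes two input states $A$ and $B$. It has a transition function $\delta:Q^2\to Q^2$, an idle function $\delta_0:Q\to Q$, and an output, $A$ or $B$, for every state. A \emph{step} is a set of disjoint ordered pairs (initiator, responder). Each pair applies $\delta$, and every other agent is \emph{idle} and applies $\delta_0$. The \emph{$k$-parallel scheduler} draws $k$ such pairs uniformly at random, independently in each step. We always assume $n/4\le k\le n/2$, and we write
\[
\eps=1-\frac{2k}{n},\qquad \lambda=\frac{\log n}{\log(1/\eps)},\qquad \Lambda=\log\log n+\lambda ,
\]
with $\lambda=0$ if $\eps=0$. Logarithms are binary.

Reachability refers to \emph{admissible} steps. When $\eps=0$, these are the perfect matchings, on populations of any even size, so $\delta_0$ plays no role. When $\eps>0$, all steps on populations of any size are admissible. The \emph{support} of a configuration is the set of states present in it.
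\begin{itemize}
\item A configuration is \emph{stable} with output $X$ if all agents output $X$ in it and in every configuration reachable from it.
\item A protocol is \emph{correct} if, for every population size and every input without a tie, every reachable configuration can reach a stable one whose output is the majority.
\item A protocol is \emph{output dominant} \cite{AAG} if, for every stable configuration $c$, no configuration whose support is contained in that of $c$ can reach a stable configuration with the other output.
\end{itemize}
A protocol may be tuned to $n$ and $k$ for speed, but its correctness may not depend on them.

We show that (\ref{eq:aag}) fails badly for perfect matchings. There is a correct, monotonic and output-dominant protocol with $O((\log\log n)^2)$ states that stabilizes in $O(\log n\log\log n)$ steps. With that many states, (\ref{eq:aag}) is $n^{1-o(1)}$. Hence, in this class of protocols, parallel time and truly parallel time are exponentially far apart. We also determine the memory needed under the $k$-parallel scheduler up to a constant factor in the number of bits. A correct, output-dominant protocol with polylogarithmic stabilization time needs $\Omega(\Lambda^{1/3})$ states, and $O(\Lambda^2)$ states suffice. In particular, a common notion of time does not explain the exponential saving by itself: the saving disappears if a constant fraction of the agents idles.

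Our protocol combines known ingredients. These are doubling phases \cite{AAE}, averaging \cite{AGV}, their combination \cite{BEF}, and the four-state protocol as a backup. Sequential protocols of this kind store the number of doublings in order to exclude errors. We keep this number implicit in the time. The phases then have to be very short, as their length must be stored, and we show that they can be far shorter than the $\Theta(\log n)$ steps needed for mixing. The lower bound replaces the execution surgery of \cite{DS,AAG}, which lets agents wait unchanged, by linear programming duality.

\section{A Lower Bound on the Number of States}

We first note that logarithmic time cannot be improved.

\begin{remark}\label{rem:time}
A correct protocol that stabilizes within $T$ steps with probability greater than $1/2$ on every input without a tie has $T\ge\log n-1$.
\end{remark}
\begin{proof}
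Take two inputs with opposite majorities that differ in at most two agents. Some schedule of $T$ steps stabilizes both. The two executions then differ in all $n$ agents, while the number of agents in which they differ at most doubles in a step. \qed
\end{proof}

\begin{theorem}\label{theo:lower}
There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and $n/4\le k\le n/2$. Let a correct, output-dominant protocol have $q$ states. Suppose that, on the input with majority $A$ and margin $\Delta\in\{1,2\}$, it stabilizes within $T\ge1$ steps of the $k$-parallel scheduler with probability at least $1/2$. Then
\begin{enumerate}
\item[(i)] $2^{q^2}(q+\log T)\ge c\log n$, and
\item[(ii)] if $\eps>0$, then $q\log(1/\eps)+q^2(q+\log T)\ge c\log n$.
\end{enumerate}
In particular, if $T$ is polylogarithmic in $n$, then $q=\Omega(\sqrt{\log\log n})$ and $q=\Omega(\Lambda^{1/3})$.
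\end{theorem}

The proof shows that every such protocol implicitly maintains time-dependent weights, and that it must drive the negative weights down through many scales. A state that is frequent at one scale can hardly be reused at a smaller one, because a few agents in that state may be isolated from the rest in the meantime.

\begin{lemma}\label{lem:weights}
Let $Z$ be the support of a stable configuration with output $A$ of a correct, output-dominant protocol, and let $T\ge1$. There are functions $w_0,\dots,w_T:Q\to\mathbb{R}$ with $w_0(A)=1$, $w_0(B)=-1$ and $w_T\ge0$ on $Z$, such that for $0\le t<T$,
\begin{align}
w_{t+1}(a')+w_{t+1}(b')&\le w_t(a)+w_t(b) &&\text{whenever }\delta(a,b)=(a',b'),\label{eq:pair}\\
w_{t+1}(\delta_0(a))&\le w_t(a) &&\text{for all $a$, provided }\eps>0.\label{eq:idle}
\end{align}
\end{lemma}
\begin{proof}
Introduce nonnegative variables $\alpha$, $\beta$, $f_t(a,b)$ and $h_t(a)$ for $0\le t<T$ and $a,b\in Q$, and $z(a)$ for $a\in Z$. Omit the variables $h_t(a)$ if $\eps=0$. Let $\one_a$ be the unit vector of $a$, write $(a',b')=\delta(a,b)$, and define
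\begin{align*}
I_0&=\alpha\one_A+\beta\one_B, &
I_{t+1}&=\sum_{a,b}f_t(a,b)(\one_{a'}+\one_{b'})+\sum_a h_t(a)\one_{\delta_0(a)},\\
O_T&=\sum_{a\in Z}z(a)\one_a, &
O_t&=\sum_{a,b}f_t(a,b)(\one_a+\one_b)+\sum_a h_t(a)\one_a .
\end{align*}
Suppose that the homogeneous system $I_t=O_t$, $0\le t\le T$, has a nonnegative solution with $\alpha<\beta$. Then it has an integral one. Such a solution describes $T$ admissible steps from an input with majority $B$ to a configuration supported in $Z$. By correctness, that configuration can reach a stable one with output $B$, contrary to output dominance.

Thus $\alpha-\beta\ge0$ for all nonnegative solutions. By Farkas' lemma, there are vectors $w_t$ such that all coefficients of the linear form
\[
\alpha-\beta-\sum_{t=0}^T\langle w_t,I_t-O_t\rangle
\]
are nonnegative. The coefficients of $f_t$, $h_t$ and $z$ give (\ref{eq:pair}), (\ref{eq:idle}) and $w_T\ge0$ on $Z$. Those of $\alpha$ and $\beta$ give $w_0(A)\le1$ and $w_0(B)\le-1$. Raising these two values to $1$ and $-1$ preserves the other inequalities. \qed
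\end{proof}

\begin{proof}[of Theorem~\ref{theo:lower}]
Put
\[
\theta=\frac1{100\,q\,2^qT^2},\qquad \rho_2=\theta^{2^{q^2+1}},\qquad \rho_1=\theta\,(\eps/2)^q .
\]
Let $d=2$, or let $d=1$ if $\eps>0$, and write $\rho=\rho_d$ and $r=q^d$. We shall derive a contradiction from
\begin{equation}\label{eq:assume}
\rho\ge n^{-1/8}\quad\text{and}\quad\theta^{12q^{d+1}}\ge n^{-1/4}.
\end{equation}
Since $\log(1/\theta)=O(q+\log T)$ and $\eps\le1/2$, the failure of (\ref{eq:assume}) gives (i) for $d=2$ and (ii) for $d=1$. Note that (\ref{eq:assume}) implies $\theta\ge n^{-1/8}$, and hence $T\le n$ and $2^q\le n$.

\medskip\noindent\emph{Weights.}
There is a set $Z$ such that, with probability at least $2^{-q}/2$, the configuration at time $T$ is stable with output $A$ and has support $Z$. Fix the weights of Lemma~\ref{lem:weights} for this set. Let $P_t$ be the sum of the positive weights of the agents at time $t$, and let $N_t$ be the absolute value of the sum of the negative ones. The total weight never increases, so $P_t-N_t\le\Delta\le2$. Also $N_0\ge n/4$.

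Call a state \emph{heavy} at time $t$ if it has negative weight, is held by at least $\theta n$ agents, and these agents contribute at least $\theta N_t$ to $N_t$. Call a time $t<T$ \emph{heavy} if some state is heavy at $t$, and \emph{light} otherwise.

Consider a light time $t$ with $N_t\ge2$. By (\ref{eq:pair}) and (\ref{eq:idle}), $N_t-N_{t+1}\le Y_t$, where $Y_t$ is the sum of $\min(|x|,y)$ over the interacting pairs with weights $x<0<y$. The negative states that contribute less than $\theta N_t$ to $N_t$ add at most $q\theta N_t$ to $Y_t$. The other negative states are held by at most $q\theta n$ agents in total. For each of these agents, the expected positive weight of its partner is at most $P_t/(n-1)\le4N_t/n$. Hence, given the past, $\E[Y_t]\le5q\theta N_t$. By Markov's inequality and the union bound, the following fails with probability at most $10q\theta T^2=2^{-q}/10$:
\begin{equation}\label{eq:light}
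N_{t+1}\ge\Bigl(1-\frac1{2T}\Bigr)N_t\quad\text{at every light time $t$ with $N_t\ge2$.}
\end{equation}

\medskip\noindent\emph{A typical execution.}
Call an execution \emph{regular} if the following holds in each of its $T$ steps, for all states $a,b$ held by $un$ and $vn$ agents, respectively.
\begin{itemize}
\item If $uv\ge n^{-1/4}$, then at least $uvn/5$ pairs have states $(a,b)$.
\item If $\eps u\ge n^{-1/4}$, then at least $\eps un/2$ agents in state $a$ are idle.
\end{itemize}
The two counts have means at least $uvn/4-1$ and $\eps un$. A step is determined by a random permutation of the agents, and a transposition changes either count by at most $2$. By Azuma's inequality, each condition fails with probability $e^{-\Omega(\sqrt n)}$. So an execution is irregular with probability at most $2Tq^2e^{-\Omega(\sqrt n)}\le2^{-q}/10$.

Consequently, there is a regular execution that satisfies (\ref{eq:light}) and ends with support $Z$. We fix it for the rest of the proof. It has $N_T=0$. The \emph{slack} of a transition at time $t$ is the difference between the two sides of (\ref{eq:pair}) or (\ref{eq:idle}). The total weight starts at $\Delta$ and ends nonnegative, so the slacks of all transitions applied in the execution sum to at most $2$.

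For every heavy time $t$ fix a heavy state $a_t$. By definition, $|w_t(a_t)|\ge\theta N_t/n$. At least $\theta^2n/5$ pairs have states $(a_t,a_t)$, so by (\ref{eq:pair}),
\begin{equation}\label{eq:heavy}
N_{t+1}\ge\tfrac25\,\theta^3N_t\quad\text{at every heavy time $t$.}
\end{equation}

\medskip\noindent\emph{Isolated agents.}
If $d=2$, let $\varphi=\delta$ and $\bar a=(a,a)$, and let the weight of a pair be the sum of its two weights. If $d=1$, let $\varphi=\delta_0$ and $\bar a=a$. The orbit of $\bar a$ under $\varphi$ has at most $r$ elements. Thus $\varphi^r(\bar a)$ lies on a cycle, whose length we denote by $\pi(a)\le r$.

Assign to each heavy time $t\le T-r$ the \emph{class} $(a_t,\ t\bmod\pi(a_t))$, and put every later heavy time in a class of its own. There are at most $qr+r\le2q^{d+1}$ classes. We claim that
\begin{equation}\label{eq:class}
N_{t'}\ge\tfrac12\theta^2N_t\quad\text{if $t<t'$ are in the same class and $N_t\ge\sqrt n$.}
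\end{equation}

Let $a=a_t=a_{t'}$. As $\pi(a)$ divides $t'-t$, we have $\varphi^{t'-t+r}(\bar a)=\varphi^r(\bar a)$. The inequalities of Lemma~\ref{lem:weights} hold whether or not a transition occurs in our execution. Applying them along the orbit from time $t$ gives
\[
w_{t'+r}(\varphi^r(\bar a))\le d\,w_t(a).
\]
The first $r$ transitions of the orbit started at time $t'$ do occur. Indeed, let $u_0=\theta$, and let $u_{j+1}=u_j^2/5$ if $d=2$ and $u_{j+1}=\eps u_j/2$ if $d=1$. Then $u_j\ge\rho\ge n^{-1/8}$ for $j\le r$. By regularity and induction on $j<r$, the transition from $\varphi^j(\bar a)$ is applied at least $u_{j+1}n\ge\rho n$ times at time $t'+j$. Therefore the slacks of these $r$ transitions sum to at most $2/(\rho n)$, and
\[
d\,w_{t'}(a)\le w_{t'+r}(\varphi^r(\bar a))+\frac2{\rho n}.
\]
Both $w_t(a)$ and $w_{t'}(a)$ are negative, so $|w_{t'}(a)|\ge|w_t(a)|-2/(\rho n)$. It follows that
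\[
N_{t'}\ge\theta n\,|w_{t'}(a)|\ge\theta^2N_t-2\theta/\rho\ge\tfrac12\theta^2N_t ,
\]
where the last inequality uses $\theta\rho N_t\ge n^{1/4}\ge4$. This proves (\ref{eq:class}).

\medskip\noindent\emph{Counting scales.}
For $0\le j\le2q^{d+1}$ let $y_j=\theta^{6j}n/8$. By (\ref{eq:assume}), $y_j\ge\sqrt n$. Let $\tau_j$ be the first time at which $N_{\tau_j}<y_j$. By (\ref{eq:light}), a run of light times before $\tau_j$ decreases $N_t$ by a factor of at most $2$. Since $N_0\ge2y_j$, there is a heavy time before $\tau_j$. Let $t_j$ be the last one. By (\ref{eq:heavy}),
\[
y_j\le N_{t_j}\quad\text{and}\quad y_j>N_{\tau_j}\ge\tfrac12N_{t_j+1}\ge\tfrac15\theta^3N_{t_j}.
\]
For $j<j'$ we have $t_j\le t_{j'}$ and
\[
N_{t_{j'}}<5\theta^{-3}y_{j'}\le5\theta^3y_j\le\tfrac12\theta^2N_{t_j}.
\]
So $t_j<t_{j'}$, and by (\ref{eq:class}) these times belong to different classes. We obtain $2q^{d+1}+1$ different classes, a contradiction.

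Finally, let $T$ be polylogarithmic. Then (i) gives $q=\Omega(\sqrt{\log\log n})$, and (ii) gives $q=\Omega(\min\{\lambda,(\log n)^{1/3}\})$. For $\eps>0$ we have $1\le\lambda\le\log n$, so $q=\Omega(\Lambda^{1/3})$ in all cases. \qed
\end{proof}

\section{An Upper Bound on the Number of States and Steps}

The protocol $\mathcal M(L,K)$ has integer parameters $L\ge1$ and $K\ge2$. A state consists of a vote and a main part.

The \emph{vote} runs the four-state protocol of \cite{DV,MNRS}. It has a value, $A$ or $B$, and is strong or weak. Initially it is strong and equals the input. When two opposite strong votes meet, both become weak and keep their values. A weak vote that meets a strong vote takes its value. Votes do not change otherwise.

In its main part an agent is active or passive. An \emph{active} agent holds a \emph{clock} in $\mathbb Z_L$ and a nonzero integer \emph{load} of absolute value less than $K$. Initially all agents are active, with clock $0$ and with load $1$ for input $A$ and $-1$ for input $B$. A \emph{passive} agent holds one of the symbols $\oplus,\ominus,\bot$. An agent is \emph{positive} if it holds $\oplus$ or a positive load, and \emph{negative} if it holds $\ominus$ or a negative load. The rules are as follows.
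\begin{enumerate}
\item Two active agents with loads $x,y$ set both clocks to the initiator's clock plus one. Let $g=2$ if the new clock is $0$, and $g=1$ otherwise. They split $g(x+y)$ into two nonzero integers that are as close as possible, and the initiator takes the larger one.
\item An idle active agent increments its clock, and doubles its load if the new clock is $0$. An idle passive agent does nothing.
\item If rule 1 or 2 produces a load of at least $K$, its owner becomes $\oplus$. If it produces a load of at most $-K$, its owner becomes $\ominus$.
\item In a pair containing a passive agent, both agents become $\oplus$ if both are positive, $\ominus$ if both are negative, and $\bot$ otherwise.
\end{enumerate}
Positive agents output $A$, negative agents output $B$, and $\bot$ agents output the value of their vote. There are $O(LK)$ states.

In rule 1, the sums $0$, $1$ and $-1$ are split as $(1,-1)$, $(2,-1)$ and $(1,-2)$, and any other sum $s$ is split as $(\lceil s/2\rceil,\lfloor s/2\rfloor)$. So each new load is within $3/2$ of half the sum. Positive agents stay positive when they idle or meet each other. Hence a configuration of positive agents is stable, and so is a configuration of negative agents.

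\begin{theorem}\label{theo:upper}
Let $n$ be sufficiently large, let $n/4\le k\le n/2$, and let $L$ be an integer with $1600\le L\le1600\Lambda$. There is a correct, output-dominant protocol with $L^2\,2^{O(\Lambda/L)}$ states that, on every input without a tie, stabilizes within $O(L\log n)$ steps of the $k$-parallel scheduler. The time bound holds in expectation and with probability at least $1-n^{-3}$.
\end{theorem}

By symmetry we assume that $A$ is the majority, with margin $\Delta\ge1$. Let $T_0=L\lceil\log(Kn)\rceil$.

\begin{lemma}\label{lem:correct}
For all $L$ and $K$, and for either set of admissible steps, $\mathcal M(L,K)$ is correct and output dominant. From any configuration reached after $T_0$ or more steps, the $k$-parallel scheduler stabilizes it in $O(n^2)$ expected steps.
\end{lemma}
\begin{proof}
After $t$ steps every active agent has clock $t\bmod L$. Give an active agent with load $x$ the weight $x\,2^{-\lfloor t/L\rfloor}$. An agent that turns passive keeps the weight of its last load, which under rule 3 is the load just produced. The sum of all weights is always $\Delta$, and every $\ominus$ agent has negative weight. So the agents are never all $\ominus$. While all agents are active, their loads sum to $2^{\lfloor t/L\rfloor}\Delta<Kn$. Hence some agent is passive by step $T_0$.

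From then on, the number of active agents decreases to zero. If all agents are then $\oplus$, the configuration is stable with output $A$. Otherwise there is a $\bot$ agent, or there are both $\oplus$ and $\ominus$ agents, and the number of agents other than $\bot$ decreases to zero. Strong $A$ votes always outnumber strong $B$ votes by $\Delta$. So next the number of strong $B$ votes decreases to zero, and then the number of weak $B$ votes does. The result is stable with output $A$.

In each of these four stages the quantity in question is at most $n$ and never increases. As long as it is positive, it decreases if a suitable pair interacts. The scheduler selects a given pair with probability $2k/(n(n-1))\ge1/(2n)$. This proves correctness and the time bound.

For output dominance, let $c$ be stable, say with output $A$, and let the support of $c'$ be contained in that of $c$. No agent of $c$ is negative. If $c$ has no $\bot$ agent, then all agents of $c'$ are positive and stay so. Suppose that $c$ has a $\bot$ agent. Then $c$ has no strong $B$ vote. Indeed, its holder is either $\bot$ and outputs $B$, or it can be paired with a $\bot$ agent and outputs $B$ afterwards. Thus neither a negative agent nor a strong $B$ vote ever appears in an execution from $c'$. An agent of $c'$ that votes $A$ therefore outputs $A$ forever. If $c'$ has no such agent, then it has no $\bot$ agent, and again all its agents are positive. In no case can $c'$ reach a stable configuration with output $B$. \qed
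\end{proof}

It remains to show that w.h.p.\ all loads have the same sign when the first agent turns passive. We follow the standard approach to discrete load balancing, which writes a load as a linear function of the rounding errors \cite{RSW,FS}. Bounding the most recent errors trivially and the older ones by concentration is an idea used for smoothing networks in \cite{MS}. Here the older errors are also amplified by the doublings, so we need the averaging to outweigh this from the first steps on.

For a step, let $M$ be the symmetric matrix that replaces the two entries of each pair by their average and keeps the entries of idle agents. It does not depend on the orientation of the pairs. We write $\|\cdot\|$ for the Euclidean norm and $\one$ for the all-ones vector.

\begin{lemma}\label{lem:mix}
Let $n$ be sufficiently large. Let $p_0$ be the unit vector of an agent, let $p_s$ be obtained from $p_{s-1}$ by applying the matrix of an independent $k$-parallel step, and let $z_s=p_s-\one/n$. With probability at least $1-n^{-6}$, we have $\|z_s\|\le2^{5\Lambda-s/800}$ for all $s\ge0$.
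\end{lemma}
\begin{proof}
The norms of $p_s$ and $z_s$ never increase, and $\|z_s\|\le\|p_s\|\le1$.

Let $\sigma=\lfloor(\log n)/4\rfloor$. For $s\le\sigma$, the vector $p_{s-1}$ has at most $n^{1/4}/2$ nonzero entries. Call step $s\le\sigma$ \emph{bad} if it pairs two of these entries, or if the idle agents carry more than half of $\|p_{s-1}\|^2$. Given the past, this has probability at most $\beta=n^{-1/2}+2\eps$, by the union bound and Markov's inequality. In a step that is not bad, $\|p_s\|^2\le\frac34\|p_{s-1}\|^2$.

If $\eps>1/16$, then $\sigma\le\Lambda$, so there are at most $\Lambda$ bad steps. Otherwise $\beta\le\max\{n^{-1/3},\sqrt\eps\}$, so $\beta^m\le n^{-7}$ for $m=\lceil21+14\lambda\rceil\le22\Lambda$. Then there are $m$ or more bad steps with probability at most $2^\sigma\beta^m\le n^{-6}/2$. Outside this event,
\begin{equation}\label{eq:early}
\|z_s\|^2\le(3/4)^{\min\{s,\sigma\}-22\Lambda}\quad\text{for all }s .
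\end{equation}

If the entries of $z$ sum to zero, then $\sum_{u<v}(z(u)-z(v))^2=n\|z\|^2$. Averaging a pair $\{u,v\}$ reduces $\|z\|^2$ by $(z(u)-z(v))^2/2$, so
\[
\E\|Mz\|^2=\Bigl(1-\frac k{n-1}\Bigr)\|z\|^2\le\tfrac34\|z\|^2 .
\]
By Markov's inequality, $\|z_s\|^2>(3/4)^{s/2}$ has probability at most $(3/4)^{s/2}$. These probabilities sum to at most $n^{-6}/2$ over all $s\ge40\log n$. For $s<40\log n$ we use (\ref{eq:early}) and $\min\{s,\sigma\}\ge s/160-1$. In both ranges we get $\|z_s\|^2\le(3/4)^{s/160-23\Lambda}$, which implies the lemma. \qed
\end{proof}

The \emph{free process} applies rules 1 and 2 only, with unbounded loads. Let $x_t$ be its load vector after $t$ steps. The average load is $\mu_t=2^{\lfloor t/L\rfloor}\Delta/n$.

\begin{lemma}\label{lem:dev}
Let $n$ be sufficiently large, $L\ge1600$ and $D=40L\cdot2^{9600\Lambda/L}$. With probability at least $1-n^{-3}$, we have $|x_t(i)-\mu_t|\le D$ for all agents $i$ and all $t\le n$.
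\end{lemma}
\begin{proof}
The scheduler treats all agents alike, so we may place the inputs on the agents in uniformly random order. Let $M_t$ be the matrix of step $t$. Let $g_t=2$ if $L$ divides $t$, and $g_t=1$ otherwise. Then
\[
x_t=g_tM_tx_{t-1}+e_t .
\]
Here $e_t$ vanishes on idle agents. On each pair it equals $\xi$ at the initiator and $-\xi$ at the responder, where $\xi\in[0,3/2]$ is determined by $g_t$ and the sum of the two previous loads.

Fix $t$ and $i$. Let $p_0$ be the unit vector of $i$, and for $1\le s\le t$ let $p_s=M_{t-s+1}p_{s-1}$. Put $z_s=p_s-\one/n$. These vectors are distributed as in Lemma~\ref{lem:mix}. Let $G_s=g_tg_{t-1}\cdots g_{t-s+1}\le2^{1+s/L}$, with $G_0=1$, and write $e_0=x_0$. The matrices are symmetric, and the entries of $e_j$ sum to zero for $j\ge1$. Unrolling the recurrence therefore gives
\begin{equation}\label{eq:unroll}
x_t(i)-\mu_t=\sum_{s=0}^tG_s\langle z_s,e_{t-s}\rangle .
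\end{equation}
The absolute values of the entries of $z_s$ sum to at most $2$, so $|\langle z_s,e_{t-s}\rangle|\le3$ always. We claim that, for each $s$, with probability at least $1-4n^{-9}$,
\begin{equation}\label{eq:term}
|\langle z_s,e_{t-s}\rangle|\le9\sqrt{\ln n}\,\|z_s\| .
\end{equation}

Let $s<t$. Condition on the inputs, on the unordered pairs of all steps, and on the orientations in the steps before $t-s$. This fixes $z_s$ and the values $\xi$ of step $t-s$. The inner product is then a sum of terms $\pm\xi\,(z_s(u)-z_s(v))$ with independent uniform signs, one for each pair $\{u,v\}$. The squares of these terms sum to at most $\frac92\|z_s\|^2$. By Hoeffding's inequality, (\ref{eq:term}) fails with probability at most $2n^{-9}$.

Let $s=t$. Condition on all steps, and split $z_t=z^+-z^-$ into its positive and negative parts. Then
\[
\langle z_t,x_0\rangle=\langle z^+,x_0-\mu_0\one\rangle-\langle z^-,x_0-\mu_0\one\rangle .
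\]
The entries of a randomly permuted vector are negatively associated \cite{JP}, so Hoeffding's inequality applies to their combinations with nonnegative coefficients \cite{DR}. Each of the two inner products exceeds $\frac92\sqrt{\ln n}\,\|z_t\|$ in absolute value with probability at most $2n^{-10}$. This proves the claim.

By the union bound, with probability at least $1-n^{-3}$, inequality (\ref{eq:term}) and the conclusion of Lemma~\ref{lem:mix} hold for all $i$ and all $s\le t\le n$. Let $r=\lceil9600\Lambda\rceil$. We bound the terms of (\ref{eq:unroll}) with $s<r$ trivially and the others by (\ref{eq:term}). Using $\sqrt{\ln n}\le2^\Lambda$ and $L\ge1600$, we obtain
\[
|x_t(i)-\mu_t|\le\sum_{s<r}6\cdot2^{s/L}+\sum_{s\ge r}18\cdot2^{6\Lambda-s/1600}\le9L\cdot2^{r/L}+27L\le D .
\]
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{theo:upper}]
Take $\mathcal M(L,K)$ with $K=\lfloor2D\rfloor+1$. It has $L^22^{O(\Lambda/L)}$ states, and it is correct and output dominant by Lemma~\ref{lem:correct}. Since $\Lambda\le2\log n$, we have $T_0=O(L\log n)$, and in particular $T_0\le n$.

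Let $\tau\le T_0$ be the first step in which the free process has a load of absolute value at least $K$. Before step $\tau$ the protocol coincides with the free process. After step $\tau$, agent $i$ is positive exactly if $x_\tau(i)>0$. Assume the event of Lemma~\ref{lem:dev}. As $\mu_\tau>0$, all loads exceed $-D>-K$, so some load is at least $K$. Then $\mu_\tau\ge K-D$, and all loads are at least $K-2D>0$. All agents are positive, so the configuration is stable.

Thus the protocol stabilizes within $T_0$ steps with probability at least $1-n^{-3}$. By Lemma~\ref{lem:correct}, its expected stabilization time is at most $T_0+n^{-3}\cdot O(n^2)$. \qed
\end{proof}

\begin{remark}\label{rem:mono}
For perfect matchings the protocol is monotonic: the parameters chosen for $n$ give expected time $O(L\log n)$ for every even population size $n'\le n$.
\end{remark}
\begin{proof}
Here $\Lambda=\log\log n$, so $D$ only decreases when $n$ is replaced by $n'$. The proof above applies if $n'$ exceeds a constant and $L\lceil\log(Kn')\rceil\le n'$. Otherwise $n'=O((\log\log n)^2)$, since $L$ and $\log K$ are $O(\log\log n)$. Then the bound of Lemma~\ref{lem:correct} is already $O(L\log n)$. \qed
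\end{proof}

Choosing $L=\lfloor1600\Lambda\rfloor$, or $L$ a large constant, gives the following.

\begin{corollary}\label{cor:perfect}
Under random perfect matchings, exact majority without ties has correct, monotonic, output-dominant protocols with
\begin{itemize}
\item $O((\log\log n)^2)$ states and $O(\log n\log\log n)$ steps, and
\item $O(\log^\eta n)$ states and $O(\log n)$ steps, for every fixed $\eta>0$.
\end{itemize}
The bounds on the stabilization time hold in expectation and w.h.p.
\end{corollary}

The second time bound is optimal by Remark~\ref{rem:time}. Combining Theorems~\ref{theo:lower} and~\ref{theo:upper}, and using Markov's inequality to pass from expected time to probability $1/2$, we obtain the memory requirement for the whole range of $k$.

\begin{corollary}\label{cor:bits}
Let $n/4\le k\le n/2$. For a correct, output-dominant majority protocol with polylogarithmic expected stabilization time under the $k$-parallel scheduler, $\Omega(\Lambda^{1/3})$ states are necessary and $O(\Lambda^2)$ states are sufficient. Hence the optimal memory per agent is $\Theta(\log\Lambda)$ bits. This is $\Theta(\log\log\log n)$ if $\eps\le n^{-1/\log\log n}$, and $\Theta(\log\log n)$ if $\eps$ is a positive constant.
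\end{corollary}

The first case of Corollary~\ref{cor:bits} includes odd $n$ with a single idle agent per step.

\section{Final Remarks}

The lower bound of Czumaj and Lingas \cite{CL21} comes from the busiest agent of a round. The number of states is governed by the opposite extreme, the agents that learn nothing for a long time. In the proof of Theorem~\ref{theo:lower}, the term $\lambda$ arises because some agents idle for about that many consecutive steps. The term $\log\log n$ arises because, for about that many steps, some agents evolve exactly as an isolated pair would.

Our bounds are tight in the number of bits, but not in the number of states. For perfect matchings the exponent of $\log\log n$ remains between $1/2$ and $2$. We do not know whether $(\log\log n)^{O(1)}$ states suffice for $O(\log n)$ steps. The numerical constants in Theorem~\ref{theo:upper} have not been optimized.

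Theorem~\ref{theo:lower} uses output dominance and correctness for all population sizes only in Lemma~\ref{lem:weights}. It says nothing about protocols that lack one of these properties. It would be interesting to know whether such protocols can stabilize in polylogarithmic truly parallel time with constantly many states.

\end{document}
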